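# Satisficing with Noisy Memory in Mutual Interests Games: Pairs Cooperate, Larger Groups Need Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pazgal's satisficing players when every payoff is entered in memory with an independent normal error of mean zero. In every two player mutual interests game, the Pareto dominant outcome almost surely has limit frequency one, whatever the initial aspirations and the size of the errors. In symmetric $n$ player games with a common error size there is a threshold. Let $q$ be the loss that a lone deviator imposes on another player, divided by her own loss and summed over her possible deviations. If $(n-2)q<1$, the Pareto dominant outcome has limit frequency one, provided that it is played at least once. If $(n-2)q>1$, its frequency stays bounded away from one, for every positive error size.

## 1. Introduction

Can players who know nothing about their game learn to play an outcome that all of them rank first? Games with such an outcome are games of mutual interests (*MI*), in the terminology of Aumann and Sorin [1989].

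Pazgal [1995] poses this question for case-based decision makers (Gilboa and Schmeidler [1995, 1996]). Each player chooses the action with the highest cumulative payoff, measured from an aspiration level that drifts toward the best payoff she has experienced. High initial aspirations, together with trembles that occur only when a player switches, are the devices that lead play to the *MI* outcome. Kim [1999] obtains a related selection result in two by two games.

Other authors derive efficiency from win-stay, lose-shift behavior. Examples are Karandikar, Mookherjee, Ray and Vega-Redondo [1998], Chasparis, Arapostathis and Shamma [2013], and Marden, Young and Pao [2014]. Their results concern the limit in which perturbations become rare. Chasparis [2025] allows bounded noise in the payoffs observed by learning automata, and also works in such a limit.

Pazgal's rule rests on a premise that seems to have gone unexamined: players who are otherwise very naive keep exact sums forever. In this paper we let the memory tremble instead of the hand. A player always takes the action she intends, but she makes an unbiased error whenever she adds a payoff to her record. The errors are neither rare nor vanishing.

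Such errors matter for this rule in particular. A sum never forgets them. Moreover, the aspiration level converges to exactly the *MI* payoff, so cooperation earns no surplus that could absorb them. While the group cooperates, the lead of each player's cooperative action over her alternatives is asymptotically a driftless random walk. Sooner or later someone's lead runs out and she deviates. Her deviation lowers everybody else's lead, and may set off further deviations.

We show that two players nevertheless cooperate with limit frequency one, in every *MI* game and with no need for initial ambition. For larger groups the answer depends on a spillover index $q$. If $(n-2)q<1$, cooperation that has been experienced once has limit frequency one. If $(n-2)q>1$ and spillovers are uniform, as they are in symmetric games with a common error size, a positive fraction of periods is lost forever. The threshold does not depend on the common scale of the errors, or on the payoffs when several players deviate together. Cooperation can fail in this sense even when the players have identical payoffs and cooperating is strictly dominant.

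For intuition, note that $n$ independent random walks all stay positive for $t$ periods with probability of order $t^{-n/2}$. A spell of cooperation therefore has infinite expected length only if $n\le2$. This does not doom larger groups. When a spell ends, typically only one player has run out of lead, and the question is how much of the others' leads survives her deviations.

Mathematically, the leads resemble a driftless walk with oblique reflection in an orthant. The planar case is well understood (Varadhan and Williams [1985]; Asymont, Fayolle and Menshikov [1995]; da Costa, Menshikov and Wade [2023]), and our two player result agrees with that theory. In dimension $n$, the corresponding reflected Brownian motion of Harrison and Reiman [1981] exists for all time when $(n-1)q<1$. Baker, Hambly and Jettkant [2025] show that otherwise it breaks down in finite time, when too many coordinates vanish together. Our threshold lies strictly inside this breakdown region, so we work directly with the discrete process. Lemma 7 below is a counterpart of the boundary property of Reiman and Williams [1988], and Lemma 8 is a counterpart of breakdown.

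Section 2 gives the model and the theorems, and Section 3 proves them. Section 4 applies them to examples, including the stag hunts that Pazgal simulates. Section 5 records what remains open.

## 2. Model and Results

There are $n\ge2$ players. Player $i$ has a finite set $A^i$ of at least two actions and a payoff function $u^i$ on $A=A^1\times\dots\times A^n$. The game has mutual interests: there is a profile $a^*$ such that

$$\bar u^i\equiv u^i(a^*)>u^i(a)\qquad\text{for all } i \text{ and all } a\ne a^*.$$

Let $a_t$ be the profile played in period $t=0,1,\dots$. Player $i$ starts with an arbitrary aspiration level $H^i_0$ and updates it at a rate $\alpha^i\in(0,1)$:

$$H^i_{t+1}=\alpha^iH^i_t+(1-\alpha^i)M^i_t,\qquad M^i_t=\max_{v\le t}u^i(a_v).$$

In period $t$ she chooses an action $b$ that maximizes

$$U^i_t(b)=\sum_{v<t:\ a^i_v=b}\big(u^i(a_v)-\sigma^i\xi^i_v-H^i_t\big).$$

Here $\sigma^i>0$, and the errors $\xi^i_v$ are independent standard normal variables. Ties may be broken by any rule that does not anticipate the errors. Setting $\sigma^i=0$ gives Pazgal's evaluation of actions.

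Call a period a *lapse* if $a_t\neq a^*$, and let $N_T$ be the number of lapses before period $T$. A random walk is unbounded, so lapses never cease altogether. We ask whether $N_T/T\to0$.

Denote every player's component of $a^*$ by $0$, and measure losses in units of the errors:

$$\ell^i(a)=\big(\bar u^i-u^i(a)\big)/\sigma^i .$$

Let $(b;i)$ be the profile in which $i$ plays $b\ne0$ and everybody else plays $0$. Define

$$h^i(b)=\max_{j\ne i}\ell^j(b;i),\qquad q^i=\sum_{b\ne0}\frac{h^i(b)}{\ell^i(b;i)},\qquad q=\max_iq^i .$$

We call $q$ the *spillover index*. Spillovers are *uniform* if $q^i=q$ and $\ell^j(b;i)=h^i(b)$ for all $i$, all $b\neq0$ and all $j\neq i$. This holds in every symmetric game with a common $\sigma$, and then $q$ does not depend on $\sigma$.

**Theorem 1:** If $n=2$, then $N_T/T\to0$ almost surely.

**Theorem 2:**

(a) If $(n-2)q<1$, there is $\beta<1$ such that $N_T=O(T^\beta)$ almost surely on the event that $a^*$ is played at least once.

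(b) If spillovers are uniform and $(n-2)q>1$, there is $\delta>0$ such that $\liminf_T N_T/T\ge\delta$ almost surely.

Both theorems hold for all initial aspirations and adjustment rates. The constants $\beta$ and $\delta$ depend only on the game and the $\sigma^i$.

## 3. Proof

Let $m=\max_i|A^i|$, and let $\ell_->0$ and $\ell_+$ be the smallest and largest losses at profiles other than $a^*$. Let the *tally* $X^i_t(b)$ be the sum of $\ell^i(a_v)+\xi^i_v$ over the periods $v<t$ in which $i$ played $b$.

Once $a^*$ has been played, $H^i_t-\bar u^i$ decays geometrically. So from some stopping time on, $t|H^i_t-\bar u^i|\le\sigma^i$ for all $i$. From then on,

$$X^i_{t+1}(b)=X^i_t(b)+\mathbf 1_{\{a^i_t=b\}}\big(\ell^i(a_t)+\xi^i_t\big),\qquad X^i_t(a^i_t)\le\min_bX^i_t(b)+1.\tag{1}$$

A *process* is any sequence satisfying (1), with arbitrary initial tallies, in which $\xi_t$ is independent of everything up to and including the choice of $a_t$. Conditional on the past at a stopping time, the remainder of a process is again a process. It suffices to prove Theorem 2 for processes, since $N_T=T$ if $a^*$ is never played.

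Many estimates concern arbitrary sequences of processes indexed by a scale $\rho\to\infty$. Suppose an estimate holds whenever some initial quantity is $o(\rho)$. By a diagonal argument it then holds uniformly, up to any prescribed error, when $\rho$ is large and that quantity is a small enough multiple of $\rho$. An event is *negligible* if its probability decays faster than every power of $\rho$. We omit integer parts.

The weights $w^i(b)=h^i(b)/\big(q^i\ell^i(b;i)\big)$, $b\ne0$, sum to one. Define

$$s^i=\sum_{b\ne0}w^i(b)X^i(b)-X^i(0),\qquad G^i=\sum_{b\in A^i}\big(\max X^i-X^i(b)\big),$$

$$r=\max_iG^i,\qquad D=\max_i\Big(\max X^i-\min_{b\ne0}X^i(b)\Big).$$

Both $s^i$ and $G^i$ measure the lead of action $0$, and $D$ controls the difference between them. The definitions and (1) give

$$D\le r,\qquad -D\le s^i\le G^i\le s^i+mD,\qquad a^i\ne0\ \Rightarrow\ s^i\le D+1.\tag{2}$$

Put $B(x)=m(1+\ell_++|x|)$. According as the updated tally stays below the old maximum or exceeds it, we get the two terms in

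$$G^i_{t+1}\le\max\big\{G^i_t-\ell^i(a_t)-\xi^i_t,\ B(\xi^i_t)\big\}.\tag{3}$$

With $W^i_t=\sum_{v<t}\xi^i_v$, iteration yields

$$G^i_t\le\max\Big\{G^i_0-W^i_t,\ \max_{v<t}\big[B(\xi^i_v)-(W^i_t-W^i_{v+1})\big]\Big\}.\tag{4}$$

**Lemma 1:** Fix $K>0$ and $0<\varepsilon<\varepsilon'$.

(a) For every stopping time $\tau$, $\ E\sum_{t<\tau}r_t\mathbf 1_{\{a_t\ne a^*\}}\le C_0(r_0^2+E\tau)$, where $C_0$ depends only on the losses.

(b) Outside a negligible event, $D_t\le D_0+\sqrt\rho$ for all $t\le\rho^K$.

(c) The variable $\max_{t\le K\rho^2}(G^i_t-G^i_0)/\rho$ has uniformly Gaussian tails. Over $o(\rho^2)$ periods, $G^i$ rises by at most $o(\rho)$ in probability. The expected number of upcrossings of $[\varepsilon\rho,\varepsilon'\rho]$ by $G^i$ before $K\rho^2$ is bounded.

(d) There is $p>0$ such that, for large $\rho$, $r_0\le K\rho$ implies $P(r_{\rho^2}\le\varepsilon\rho)\ge p$. Hence the exit time $\tau$ of $r$ from $(\varepsilon\rho,K\rho)$ has geometric tails in units of $\rho^2$, and $EN_\tau=O(\rho)$.

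**Proof:** (a) By (3), the expected increment of $\sum_i(G^i_t)^2$ is at most a constant minus $2\ell_-r_t\mathbf 1_{\{a_t\neq a^*\}}$. Sum up to $\tau$.

(b) Let $Z$ be the largest decline, between any two dates up to $T$, of the tally of an action other than $0$. Such an action is played only at lapses. Thus $\exp\{2\ell_-(X^i_v(b)-X^i_t(b))\}$ is a supermartingale in $t\ge v$, and $P(Z>y)\le nmTe^{-2\ell_-y}$. Considering the last period in which each action was played gives, for $t\le T$,

$$D_t\le\max\Big\{D_0,\ 1+\ell_++\max_{i,\,v<T}|\xi^i_v|\Big\}+Z.$$

(c) The first two claims follow from (4). Outside a negligible event, all $B(\xi^i_v)$ are below $\varepsilon\rho$. Each upcrossing then requires an oscillation of $W^i$ of size $(\varepsilon'-\varepsilon)\rho$. The expected number of disjoint such oscillations is bounded.

(d) By Donsker's theorem, with probability bounded away from zero, every $W^i_t$ stays within $\varepsilon\rho/4$ of $(K+\varepsilon)t/\rho$ for $t\le\rho^2$. Outside a negligible event, (4) then gives $r_{\rho^2}\le\varepsilon\rho$. The bound on $EN_\tau$ follows from (a). ∎

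Let $\tau_\rho$ be the first time at which $r\ge\rho$. Given $K\ge1$, call the errors of $m$ consecutive periods *steering* if $\xi^i_t\ge K+2$ whenever $a^i_t\ne0$, and $\xi^i_t\le-(\ell_++K+2)$ whenever $a^i_t=0$. The conditional probability of steering errors is bounded below by a positive constant.

**Lemma 2:** (a) Suppose $r_0\le K$ or $a_0=a^*$. After steering errors, each player's tally of $0$ is at least $2$ below all her other tallies, so $a_m=a^*$.

(b) $E\tau_\rho=O(\rho^{n+2})$, uniformly over processes.

**Proof:** (a) Under steering errors the tally of $0$ never rises and the other tallies never fall. One play of $0$ gives the conclusion for that player. If $r_0\le K$, one play of $b\ne0$ puts its tally at least $2$ above that of $0$, so $b$ is not played again. Hence $0$ is played within $m$ periods.

(b) Take $K=2C_0+1$ and $r_0<\rho$. By Lemma 1(a), the first time at which $r_t\le K$ or $a_t=a^*$ has mean at most $\rho^2$. At that time require steering errors. Then require that for $\rho^2$ further periods the partial sums of each player's errors be nonpositive, and that player 1's sum end below $-\rho$. This forces $r\ge\rho$.

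A Gaussian walk stays nonpositive for $\rho^2$ steps with probability of order $1/\rho$, and the two requirements on player 1 are positively correlated. So an attempt succeeds with probability at least $c\rho^{-n}$. Repeat the attempts until $\tau_\rho$. ∎

Call a lapse *solo* if exactly one player deviates from $0$, and *joint* otherwise. Let $\mu_t$ be the conditional mean of $s_{t+1}-s_t$. It is bounded, and when $a_t=a^*$ the increment is simply $-\xi_t$. Let $d_i$ be the vector with $1/q$ in coordinate $i$ and $-1$ elsewhere. The weights were chosen so that, coordinatewise,

$$a_t=(b;i)\ \Rightarrow\ \mu_t\ge h^i(b)\,d_i,\quad\text{with equality if spillovers are uniform.}\tag{5}$$

Write $x_t=s_t/\rho$, and let $\Delta$ denote the Laplacian.

**Lemma 3:** Let $\psi$ have bounded derivatives of orders one to three. If a stopping time $\tau$ satisfies $E\tau=O(\rho^2)$ and $EN_\tau=O(\rho)$, then

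$$E\psi(x_\tau)-\psi(x_0)=E\sum_{t<\tau}\left[\frac{\Delta\psi(x_t)}{2\rho^2}+\frac{\nabla\psi(x_t)\cdot\mu_t}{\rho}\right]+o(1).$$

**Proof:** By Taylor's formula, the bracket is the conditional mean of the increment of $\psi(x_t)$, up to $O(\rho^{-3})$ when $a_t=a^*$ and $O(\rho^{-2})$ at a lapse. ∎

Nothing has been assumed about the relative sizes of losses at joint lapses, so we must show that these lapses are rare. Call a game *sparse* if, for every $K$ and whenever $D_0=o(\rho)$, the expected number of joint lapses before $K\rho^2$ is $o(\rho)$.

A *$j$-player restriction* is obtained by fixing the other $n-j$ players at $0$. One-player restrictions are trivially sparse. The others are *MI* games with spillover index at most $q$.

**Lemma 4:** Suppose all $j$-player restrictions are sparse, where $j<n$, and let $D_0=o(\rho)$. Fix $K,\varepsilon>0$. The expected number of joint lapses before $K\rho^2$ at which at least $n-j$ of the $G^i$ exceed $\varepsilon\rho$ is $o(\rho)$.

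**Proof:** By Lemma 1(b), we may stop counting when $D$ exceeds $D_0+\sqrt\rho$. Fix a set $J$ of $n-j$ players. Start an episode when all its members have $G^i>\varepsilon\rho$, and end it when one of them has $G^i\le\varepsilon\rho/2$. By Lemma 1(c), the expected number of episodes is bounded.

By (2), for large $\rho$ the members of $J$ play $0$ throughout an episode. The other players therefore follow an initial segment of a process of the restriction. So each episode contains $o(\rho)$ joint lapses in conditional expectation, uniformly. Sum over $J$. ∎

We now turn to the positive results.

**Lemma 5:** Suppose $(n-2)q<1$ and all $(n-1)$-player restrictions are sparse. There are $\gamma\in(0,2)$, $\kappa\in(0,1)$ and $c>0$ such that, for every $\Lambda>1$, if $D_0=o(\rho)$ and $r_0\ge\rho$ then

$$\liminf P(r\text{ rises to }\Lambda\rho\text{ before it falls to }\kappa\rho)\ge c\Lambda^{-\gamma}.$$

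If $(n-1)q<1$, we can take $\gamma<1$.

**Proof:** Put $\lambda=1-(n-1)q$ and

$$f(x)=\lambda|x|^2+q\Big(\sum_ix^i\Big)^2=\big(1-(n-2)q\big)|x|^2+q\sum_{i\ne j}x^ix^j .$$

All coefficients in the last expression are positive. So $f$, its partial derivatives and $\Delta f$ are positive on the nonnegative orthant minus the origin. On the face $x^i=0$,

$$\nabla f\cdot d_i=2\big(1-\lambda-(n-1)q\big)\sum_jx^j=0 .$$

Let $\varphi=f^{\gamma/2}$. Then $\Delta\varphi\ge0$ if and only if $(1-\gamma/2)|\nabla f|^2\le f\Delta f$. By homogeneity and compactness, this holds on the orthant for some $\gamma\in(0,2)$.

If $\lambda>0$, the form $f$ is positive definite, with eigenvalues $1+q$ (once) and $\lambda$. Thus $|\nabla f|^2\le4(1+q)f$ and $\Delta f>2(1+q)$, so some $\gamma\in(0,1)$ works.

We may assume $r_0<\Lambda\rho$. Let $\tau$ be the exit time of $r$ from $(\kappa\rho,\Lambda\rho)$, truncated at $K\rho^2$. By (2) and Lemma 1(b), outside a negligible event $x_t$ is within $o(1)$ of the compact set $\{x\ge0:\kappa\le\max_ix^i\le\Lambda\}$ for all $t\le\tau$. Cut $\varphi$ off smoothly outside a neighborhood of this set and apply Lemma 3.

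The Laplacian terms contribute at least $-o(1)$. At a solo lapse of player $i$, (2) gives $x^i_t=o(1)$, so (5) gives $\nabla\varphi\cdot\mu_t\ge-o(1)$. Joint lapses contribute $o(1)$ by Lemma 4. Hence $E\varphi(x_\tau)\ge\varphi(x_0)-o(1)$.

On the orthant, $\varphi(x)/(\max_ix^i)^\gamma$ lies between constants $1/C$ and $C$. Therefore

$$1/C\le C\kappa^\gamma+C\Lambda^\gamma\big[P(r_\tau\ge\Lambda\rho)+P(\tau=K\rho^2)\big]+o(1).$$

Choose $\kappa$ with $C\kappa^\gamma\le1/(2C)$, and let $K\to\infty$ using Lemma 1(d). ∎

Let $L(\rho)$ be the supremum of $EN_{\tau_\rho}$ over all processes. It is nondecreasing in $\rho$, and finite by Lemma 2.

**Lemma 6:** Under the assumptions of Lemma 5, $L(\rho)=O(\rho^{\gamma''})$ for some $\gamma''<2$. If $(n-1)q<1$, then $L(\rho)=O(\rho)$.

**Proof:** Fix $\gamma'\in(\gamma,2)$, with $\gamma'<1$ if $\gamma<1$. Choose $\Lambda>1$ with $(c/4)\Lambda^{-\gamma}\ge\Lambda^{-\gamma'}$. There is $\theta\in(0,\kappa)$ such that the probability in Lemma 5 is at least $(c/2)\Lambda^{-\gamma}$ whenever $\rho$ is large and $D_0\le2\theta\rho$.

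Divide the time before $\tau_{\Lambda\rho}$ alternately into descents, which last until $r\le\theta\rho$, and ascents, which last until $r\ge\rho$. In expectation, a descent contains $O(\rho)$ lapses by Lemma 1(d), and an ascent contains at most $L(\rho)$.

An ascent starts with $D\le\theta\rho$. By Lemmas 1(b) and 2(b), it ends with $D\le2\theta\rho$ with probability at least $1/2$. So each ascent is the last one with conditional probability at least $\Lambda^{-\gamma'}$. It follows that, for large $\rho$,

$$L(\Lambda\rho)\le\Lambda^{\gamma'}L(\rho)+C\rho .$$

Since $\gamma'\neq1$, iteration gives $L(\rho)=O(\rho^{\max(1,\gamma')})$. ∎

**Lemma 7:** If $(n-1)q<1$, the game is sparse.

**Proof:** We use induction on $n$. The $(n-1)$-player restrictions are sparse, so Lemmas 5 and 6 apply with $\gamma<1$. Let $D_0=o(\rho)$, and fix $K$ and $\varepsilon\in(0,1/2)$. Stop counting at time $K\rho^2$, or earlier if $D$ exceeds $D_0+\sqrt\rho$.

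By Lemma 4, the expected number of joint lapses with $r>\kappa\varepsilon\rho$ is $o(\rho)$. Every other joint lapse belongs to an ascent that starts when $r\le\kappa\varepsilon\rho$ and ends when $r\ge\varepsilon\rho$. Each ascent contains at most $L(\varepsilon\rho)\le C\varepsilon\rho$ lapses in expectation.

Apply Lemmas 1(b), 2(b) and 5 at scale $\varepsilon\rho$, with $\Lambda=1/\varepsilon$. After an ascent starts, $r$ reaches $\rho$ before the next one starts with conditional probability at least $(c/2)\varepsilon^\gamma$. Each such success, except possibly the last, includes an upcrossing of $[\rho/2,\rho]$ by some $G^i$ before $K\rho^2$. By Lemma 1(c), the expected number of ascents is therefore at most $C_K\varepsilon^{-\gamma}$.

The expected number of joint lapses is thus at most $CC_K\varepsilon^{1-\gamma}\rho+o(\rho)$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2(a):** By Lemma 7, all $(n-1)$-player restrictions are sparse, so Lemma 6 applies. Fix the initial tallies and put $R=\sqrt T\log T$. By Lemma 1(c), $P(\tau_R\le T)$ decays faster than every power of $T$. Hence

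$$EN_T\le L(R)+T\,P(\tau_R\le T)=O(T^{\beta'})$$

for some $\beta'<1$. Take $\beta\in(\beta',1)$. Markov's inequality and the Borel–Cantelli lemma along $T=2^j$ give $N_T=O(T^\beta)$ almost surely. ∎

**Proof of Theorem 1:** By Theorem 2(a), it suffices to show that $a^*$ is almost surely played. We use a recurrence property of the kind known for pairs of queueing processes (Peigné and Woess [2021]). Consider the two independent chains

$$Y^i_{t+1}=\max\{Y^i_t-\xi^i_t,\ B(\xi^i_t)\},\qquad i=1,2,$$

and put $K=B(2)$. We claim that, from any nonnegative starting point, $(Y^1,Y^2)$ almost surely visits $[0,K]^2$ infinitely often.

The chains are monotone in their starting points, and $Y^i$ forgets its starting point once $W^i_t\ge Y^i_0$. So we may start both at zero. Let $p_t=P(Y^1_t\le K)$ and $\pi=P(1\le\xi\le2)$. If $Y^1_t\le j$ for an integer $j\ge1$, and the next $j$ errors lie in $[1,2]$, then $Y^1_{t+j}\le K$. Thus $P(Y^1_t\le j)\le\pi^{-j}p_{t+j}$.

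At a state $y\in[j-1,j]$, the expected increment of $Y^1$ is $E(B(\xi)+\xi-y)^+$. Since the tails of $\xi$ are Gaussian, this is at most $C(\pi/2)^j$. Therefore

$$c\sqrt T\le E(-W^1_T)^+\le EY^1_T\le C\sum_{j\ge1}2^{-j}\sum_{t<T}p_{t+j}\le C'\Big(1+\sum_{t<T}p_t\Big).$$

If $\sum p_t^2$ were finite, the Cauchy–Schwarz inequality would make the right side $o(\sqrt T)$. So the expected number of visits to $[0,K]^2$ is infinite.

Suppose that, for some $t_1$, there were no visit after $t_1$ with probability $p>0$. By monotonicity, this probability would be at least $p$ from every starting point. The expected number of visits would then be at most $(t_1+1)/p$. This contradiction proves the claim.

The running maxima $M^i_t$ are eventually constant. So the event that $a^*$ is never played is a countable union of events on which, for given $t_0$ and $(M^1,M^2)$,

$$M^i_t=M^i\quad\text{and}\quad t|H^i_t-M^i|\le\sigma^i\qquad\text{for } i=1,2 \text{ and all } t\ge t_0 .$$

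On such an event, compute the tallies with the losses $(M^i-u^i(a_t))/\sigma^i$, which lie in $[0,\ell_+]$. Then (1), (3) and Lemma 2(a) remain valid. In particular, $G^i_t\le Y^i_t$ if the chains start from $G_{t_0}$ at time $t_0$.

Almost surely, one of the infinitely many visits to $[0,K]^2$ is followed by steering errors, and these force $a^*$. So each of the events has probability zero. ∎

For the rest of the section, assume that spillovers are uniform and $(n-2)q>1$. Let $k$ be the least integer with $(k-1)q\ge1$, so that $2\le k<n$. Let $g$ be the $k$-th smallest of $G^1,\dots,G^n$. By Lemma 7, all $(k-1)$-player restrictions are sparse. Hence, if $D_0=o(\rho)$, Lemma 4 gives

$$E\,\#\{\text{joint lapses } t<\rho^2 \text{ with } g_t>\varepsilon\rho\}=o(\rho)\qquad\text{for each }\varepsilon>0.\tag{6}$$

The next lemma says that when $k$ players run out of lead together, everybody else's lead is quickly wiped out.

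**Lemma 8:** Let $r_0=O(\rho)$, $D_0=o(\rho)$ and $g_0=o(\rho)$. For each $\eta>0$, the first time at which $r\le\eta\rho$ is $o(\rho^2)$ in probability.

**Proof:** Let $\tau$ be this time, truncated at $\rho^2$. By Lemma 1(a), $EN_\tau=O(\rho)$. Let $z_t$ be the sum of the $k$ smallest coordinates of $x_t$, and fix $0<\theta<\zeta<1$.

For $i\ne j$, apply Lemma 3 to $\psi(x)=(\theta^2+(x^i)^2+(x^j)^2)^{1/2}$. It satisfies $|\nabla\psi|\le1$ and $\Delta\psi\ge1/\psi$. Outside a negligible event, (2) shows that the two smallest coordinates give $\psi(x_t)\le2\theta+z_t^+$. Summing over pairs, we obtain for large $\rho$

$$E\sum_{t<\tau}\frac1{2\theta+z_t^+}\le C_1\rho^2,\tag{7}$$

where $C_1$ does not depend on $\theta$ or $\zeta$.

Put $\varepsilon=2/\log(\zeta/\theta)$. Choose a smooth convex function $\chi$ that vanishes on $(-\infty,\theta]$, has slope one on $[\zeta,\infty)$, and satisfies $\chi''(z)\le\varepsilon/z$ in between. This is possible because $\int_\theta^\zeta(\varepsilon/z)\,dz=2$. Then $\chi''(z)\le3\varepsilon/(2\theta+z^+)$ everywhere.

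Let $J$ index the $k$ smallest coordinates at time $t$. Then $\chi(z_{t+1})\le\chi(\sum_{j\in J}x^j_{t+1})$, and we expand the right side as in Lemma 3. At a solo lapse the first-order term is nonpositive, because the coordinates of $d_i$ in $J$ sum to $1/q-(k-1)\le0$ or to $-k$. At a joint lapse the first-order term vanishes unless $z_t>\theta$, in which case $g_t>\theta\rho/k$ and (6) applies.

For large $\rho$ we have $\chi(z_0)=0$. So (7) gives, uniformly in $t$,

$$E\chi(z_{t\wedge\tau})\le2k\varepsilon C_1+o(1).$$

Since $\chi(z)\ge\zeta$ for $z\ge2\zeta$, this bounds $P(t<\tau,\ z_t\ge2\zeta)$. By (7), the expected number of periods $t<\tau$ with $z_t<2\zeta$ is at most $4\zeta C_1\rho^2$. Thus

$$\limsup E\tau/\rho^2\le2k\varepsilon C_1/\zeta+4\zeta C_1 .$$

Let $\theta\to0$, so that $\varepsilon\to0$, and then let $\zeta\to0$. ∎

Put $F(G)=\sum_{i\ne j}G^iG^j$ and $\eta=1/(2\sqrt n)$.

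**Lemma 9:** There are $\omega\in(0,1]$ and $\delta_0>0$ for which $V=F(G)+\omega|G|^2$ has the following property. Let $r_0=\rho$ and $D_0=o(\rho)$, and let $\tau$ be the exit time of $r$ from $(\eta\rho,2\rho)$, truncated at $\rho^2$. Then $EV_\tau\le V_0-\delta_0\rho^2$ for large $\rho$.

**Proof:** Let $\nu(\varepsilon)$ be the earlier of $\tau$ and the first time at which $g\le\varepsilon\rho$. The function $F$ is harmonic, and on the face $x^i=0$,

$$\nabla F\cdot d_i=-2\big(n-2-1/q\big)\sum_jx^j ,$$

where the factor $n-2-1/q$ is positive. Apply Lemma 3 to $F$, cut off outside a large ball, and use (2), (5) and (6). For $0<\varepsilon'\le\varepsilon$ we get

$$EF(G_{\nu(\varepsilon')})\le F(G_0)-c_1\varepsilon\rho\,EN_{\nu(\varepsilon)}+o(\rho^2),$$

where $c_1>0$ depends only on the losses.

By Lemma 8, $(\tau-\nu(\varepsilon'))/\rho^2$ tends to zero in probability as first $\rho\to\infty$ and then $\varepsilon'\to0$. By Lemma 1(c), so does any rise of $G^i/\rho$ between these two times. Also, $F$ is increasing on the orthant and $F(G_\tau)/\rho^2$ is uniformly integrable. It follows that

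$$EF(G_\tau)\le F(G_0)-c_1\varepsilon\rho\,EN_{\nu(\varepsilon)}+o(\rho^2).\tag{8}$$

If $r_\tau\le\eta\rho$, then $|G_\tau|^2\le\rho^2/4$. By Lemmas 8 and 1(c), we can therefore fix $\varepsilon\in(0,1/4)$ so small that $g_0\le2\varepsilon\rho$ implies $E|G_\tau|^2\le\rho^2/2$ for large $\rho$. We distinguish two cases.

*Case 1: $g_0\le2\varepsilon\rho$.* Since $|G_0|^2\ge\rho^2$, (8) gives $EV_\tau\le V_0-\omega\rho^2/2+o(\rho^2)$.

*Case 2: $g_0>2\varepsilon\rho$.* Let player 1 have the smallest $G^i_0$. Consider the event that, for all $t\le\rho^2$,

$$|W^1_t-2t/\rho|\le\varepsilon\rho/4,\qquad |W^i_t|\le\varepsilon\rho/4\quad(i\ne1).$$

Its probability is bounded away from zero. The quantity $s^i_t-s^i_0+W^i_t$ changes only at lapses, each time by at most $\ell_++2|\xi^i_t|$. Take $\delta_1>0$ small. By the law of large numbers, with probability tending to one, these quantities stay within $\varepsilon\rho/4$ of zero through the first $\delta_1\rho$ lapses.

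Suppose both events occur and $D$ remains $o(\rho)$. Up to time $\rho^2$, and through the first $\delta_1\rho$ lapses, each $G^i$ with $i\ne1$ moves by at most $\varepsilon\rho/2+o(\rho)$, and $G^1$ rises by at most this amount. Since $k\ge2$, we retain $g>\varepsilon\rho$ and $\eta\rho<r<2\rho$.

If fewer than $\delta_1\rho$ lapses occurred before $\rho^2$, we would have $s^1_{\rho^2}\le-\rho+\varepsilon\rho/2$, contrary to (2). So $N_{\nu(\varepsilon)}\ge\delta_1\rho$ with probability bounded away from zero. By (8), for some $\delta_2>0$ and all large $\rho$,

$$EV_\tau\le V_0-\delta_2\rho^2+5n\omega\rho^2 .$$

Any sufficiently small $\omega>0$ serves in both cases. ∎

**Proof of Theorem 2(b):** There is $\theta>0$ such that the conclusion of Lemma 9 holds whenever $r_0=\rho$ is large and $D_0\le\theta\rho$. From such a state, take $\tau$ as in that lemma. Lemma 1(b) and (c) give $ED_\tau^2\le D_0^2+o(\rho^2)$.

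If instead $D_0>\theta\rho$, take $\tau=\rho^2$. By Lemma 1(d), $D_\tau\le r_\tau\le\theta\rho/2$ with probability at least some $p>0$. Hence

$$ED_\tau^2\le D_0^2-\tfrac34p\theta^2\rho^2+o(\rho^2),\qquad EV_\tau\le C\rho^2 .$$

Put $\Phi=V+KD^2$, with $K$ large. There is then $\rho_1$ such that, in both cases, $r_0\ge\rho_1$ implies $E\Phi_\tau\le\Phi_0-\delta_0r_0^2/2$.

We have $\omega r^2\le\Phi\le(n^2+K)r^2$. So the ratio $\Phi_\tau/\Phi_0$ has mean uniformly below one, and by Lemma 1(c) it has a bounded second moment. By Hölder's inequality, there are $\lambda\in(1,2)$ and $\vartheta<1$ with $E\Phi_\tau^{\lambda}\le\vartheta\Phi_0^{\lambda}$.

Repeat these blocks until one ends with $r<\rho_1$. A block lasts at most $1/\omega$ times the value of $\Phi$ at its start. So the length of block $j=0,1,\dots$, counted as zero if that block does not occur, has $L^\lambda$ norm at most $\vartheta^{j/\lambda}\Phi_0/\omega$. By Minkowski's inequality, the time to reach $\{r<\rho_1\}$ has $L^\lambda$ norm at most $C\Phi_0$.

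Let $T_1$ be the first visit to this set, and let $T_{j+1}$ be the first visit from time $T_j+2$ on. The gaps $T_{j+1}-T_j$ have uniformly bounded conditional moments of order $\lambda>1$. The strong law for martingales gives $\limsup T_j/j\le C'$ almost surely.

If $a^*$ is played at $T_j$ and $\xi^1_{T_j}>\rho_1+1$, then (1) forces player 1 to deviate in the next period. So one of the periods $T_j$ and $T_j+1$ is a lapse with conditional probability at least $p'=P(\xi>\rho_1+1)$. A second use of the strong law gives $\liminf N_T/T\ge p'/C'$. ∎

## 4. Examples

Throughout this section all players have the same error size. The first three games are taken from Pazgal's simulations. We begin with the example of Harsanyi and Selten [1988]:

| | L | R |
|---|---|---|
| **T** | 9, 9 | 0, 8 |
| **B** | 8, 0 | 7, 7 |

Here $q=9$, and (B, R) is risk dominant. By Theorem 1, (T, L) nevertheless has limit frequency one.

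Next consider the $n$ player stag hunt. Hunting the stag pays $2$ if everybody joins and $0$ otherwise, and a hare pays $y\in(0,2)$. Then $q=2/(2-y)>1$. Two hunters cooperate with frequency one even if a hare is almost as good as the stag. Three or more hunters fail to do so even if a hare is almost worthless.

In the third game there are three actions, which pay $6$, $4$ and $2$ times the number of players who choose them. Thus

$$q=\frac6{6n-4}+\frac6{6n-2}.$$

The product $(n-2)q$ increases with $n$. It equals $45/56$ for $n=3$ and $63/55$ for $n=4$. So three players who have once met at the best outcome play it with frequency one. Four or more players do not.

Finally, let all players have the same payoff function and $m$ actions each. Spillovers are then uniform with $q=m-1$, whatever the payoffs. Theorem 2(b) applies to every such *MI* game with $n\ge3$, except for the borderline case $n=3$, $m=2$. For instance, let four players with two actions each be paid the number of players who cooperate. Cooperation is strictly dominant, and yet the group misses the *MI* outcome in a positive fraction of periods.

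## 5. Concluding Remarks

1. We have not settled the borderline case $(n-2)q=1$. When spillovers are not uniform, Theorem 2 gives only a sufficient condition for cooperation.

2. For $n\ge3$, Theorem 2(a) assumes that $a^*$ is discovered. Our proof of discovery uses planar recurrence and does not extend to larger groups. Since the proof of Theorem 2(a) allows arbitrary initial tallies, discovery may come from any finite opening phase, such as one with trembles and high aspirations.

3. The threshold does not depend on the common scale of the errors, but the constant $\delta$ may. We do not claim that small errors cause a large loss.

4. The errors can also be read as random shocks to payoffs. If each player's aspiration level is fixed at her expected payoff from $a^*$, then (1) holds from the first period. Both theorems then apply, and the proviso in Theorem 2(a) is not needed.
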